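\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Maxima of Gaussian triangular arrays]{Maxima of Stationary Gaussian Triangular Arrays via Blocks of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Hashorva, Peng and Weng (2014) found the limit law of the componentwise maxima of a stationary multivariate Gaussian triangular array, under a H\"usler--Reiss condition at each fixed lag and two decay conditions at larger lags. We give a short, self-contained proof of their theorem under the same assumptions. The two decay conditions turn out to bound one quantity, the covariance of two exceedance indicators. A single normal comparison then reduces the problem to independent blocks whose length does not depend on the sample size.

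\section{Introduction}

Let $\Phi$ be the standard normal distribution function and set
\begin{equation}\label{un}
a_n=\sqrt{2\ln n},\qquad b_n=a_n-\frac{\ln\ln n+\ln(4\pi)}{2a_n},\qquad u_n(x)=b_n+\frac{x}{a_n}.
\end{equation}
From $1-\Phi(u)\sim\Phi'(u)/u$ as $u\to\infty$ one gets the classical relation
\begin{equation}\label{tail}
\lim_{n\to\infty}n\bigl(1-\Phi(u_n(x))\bigr)=e^{-x},\qquad x\in\R.
\end{equation}
For $n$ independent standard bivariate normal vectors with a fixed correlation $\rho<1$, the two componentwise maxima become independent in the limit. H\"usler and Reiss (1989) discovered that dependence survives if $\rho=\rho(n)$ and $(1-\rho(n))\ln n$ has a finite limit.

Hsing, H\"usler and Reiss (1996) imposed such a condition on the serial correlations of a univariate stationary array, so that high values cluster in time. Hashorva and Weng (2013) treated bivariate stationary arrays with strong dependence between the components and no clustering in time. The theorem of Hashorva, Peng and Weng (2014), restated below as Theorem \ref{main}, allows both effects in any dimension $d$.

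Their proof, which is the only one we know of, follows Hsing, H\"usler and Reiss (1996) and O'Brien (1987). The sample is cut into growing blocks separated by growing gaps. A multivariate version of O'Brien's formula is derived from separate upper and lower bounds, with a second growing block length and two inductions on $d$. An estimate for conditional probabilities then truncates the clusters to a finite window, where the limit can be computed. The inductions can be avoided by ordering the indices, as French and Davis (2013) and Soja-Kukie{\l}a (2018) do for random fields, but the other steps remain.

Here we use adjacent blocks of a fixed length $m$, and let $m\to\infty$ only at the end. Making these blocks independent costs at most the sum of the absolute covariances of exceedance indicators in different blocks. Each covariance is bounded by the integral of a product of two increasing functions. Taking one function out of the integral gives the summand of the first decay condition, and taking out the other gives the summand of the second. Thus one comparison deals with all lags. Gaps, growing blocks, O'Brien's formula and the conditional truncation estimate are not needed, and the exponent of the limit law appears as a Ces\`aro limit.

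The tools themselves are known. Lemma \ref{compare} is the normal comparison argument of Plackett (1954), Slepian (1962) and Berman (1964), kept in integral form as in Piterbarg (1996); it parallels an inequality of Lebowitz (1972) for positively dependent variables. Fixed blocks combined with a covariance inequality are the scheme of the central limit theorem of Newman (1980). Fixed blocks and the count of pairs across their boundaries also belong to the double-sum method of Pickands (1969), see Section 2.1 of D\k{e}bicki, Hashorva and Rolski (2026), and Bai and D\"uker (2025) use fixed blocks with gaps for extremes of subordinated Gaussian sequences. The regression in Lemma \ref{local} is that of Lemma 4.1 in Hsing, H\"usler and Reiss (1996) and Lemma 3.3 in Hashorva, Peng and Weng (2014). Our contribution is to show, in Lemma \ref{sum}, that the assumptions of the theorem permit the fixed-block argument. None of the cited results is used without proof.

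The theorem is stated in Section 2 and proved in Section 3.

\section{Main results}

For each $n$, let $\boldsymbol{X}_{n,k}=(X_{n,k}^{(1)},\ldots,X_{n,k}^{(d)})$, $k\ge1$, be a stationary Gaussian sequence with standard normal components and
\[
\mathbb{E}\bigl\{X_{n,k}^{(i)}X_{n,l}^{(j)}\bigr\}=\rho_{ij}(|k-l|,n),\qquad k,l\ge1,\quad 1\le i,j\le d.
\]
We write $A$ for a unit exponential random variable independent of everything else, and for $1\le i\le d$ we put
\[
J_i=\{(1,t):1\le t<i\}\cup\{(k,t):k\ge2,\ 1\le t\le d\}.
\]

\begin{theorem}[Hashorva, Peng and Weng (2014)]\label{main}
Assume that for $1\le i,j\le d$ and $k\ge0$
\begin{equation}\label{c1}
\lim_{n\to\infty}(1-\rho_{ij}(k,n))\ln n=\delta_{ij}(k)\in[0,\infty],
\end{equation}
with $\delta_{ij}(k)>0$ for $k\ge1$. Assume further that, for some positive integers $l_n$ and $r_n$,
\begin{equation}\label{c2}
l_n=o(r_n),\qquad r_n=o(n),
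\end{equation}
\begin{equation}\label{c3}
\lim_{n\to\infty}\frac{n^2}{r_n}\sum_{i,j=1}^d\sum_{s=l_n}^n|\rho_{ij}(s,n)|\exp\left(-\frac{2\ln n-\ln\ln n}{1+|\rho_{ij}(s,n)|}\right)=0
\end{equation}
and
\begin{equation}\label{c4}
\lim_{p\to\infty}\limsup_{n\to\infty}\sum_{i,j=1}^d\sum_{s=p}^{r_n}n^{-\frac{1-\rho_{ij}(s,n)}{1+\rho_{ij}(s,n)}}\,
\frac{(\ln n)^{-\rho_{ij}(s,n)/(1+\rho_{ij}(s,n))}}{\sqrt{1-\rho_{ij}^2(s,n)}}=0.
\end{equation}
Then for every $\x=(x_1,\ldots,x_d)\in\R^d$
\begin{equation}\label{limit}
\lim_{n\to\infty}\pk{\max_{1\le k\le n}X_{n,k}^{(i)}\le u_n(x_i),\ 1\le i\le d}=\exp\left(-\sum_{i=1}^d\vartheta_i(\x)e^{-x_i}\right),
\end{equation}
where
\begin{equation}\label{theta}
\begin{split}
\vartheta_i(\x)=\mathbb{P}\Bigl(&\frac A2+\sqrt{\delta_{ti}(k-1)}\,W_{k,i}^{(t)}\le\delta_{ti}(k-1)+\frac{x_t-x_i}{2}\\
&\text{for all }(k,t)\in J_i\text{ with }\delta_{ti}(k-1)<\infty\Bigr).
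\end{split}
\end{equation}
For each $i$, the variables $W_{k,i}^{(t)}$ with $(k,t)\in J_i$ and $0<\delta_{ti}(k-1)<\infty$ form a centered Gaussian family with
\begin{equation}\label{covW}
\Cov\bigl(W_{k,i}^{(t)},W_{l,i}^{(j)}\bigr)=\frac{\delta_{ti}(k-1)+\delta_{ji}(l-1)-\delta_{tj}(|k-l|)}{2\sqrt{\delta_{ti}(k-1)\delta_{ji}(l-1)}}.
\end{equation}
\end{theorem}

\begin{remark}
i) This is Theorem 2.1 of Hashorva, Peng and Weng (2014), with their formulas for $i=1$ and $i\ge2$ written as one. If $\delta_{ti}(0)=0$, the product $\sqrt{\delta_{ti}(0)}\,W_{1,i}^{(t)}$ means $0$. If there is no constraint in \eqref{theta}, then $\vartheta_i(\x)=1$. A summand in \eqref{c4} with $\rho_{ij}(s,n)=1$ means $+\infty$, and the summands with $\rho_{ij}(s,n)\le0$ will not be used.\\
ii) The sequence $r_n$ plays no part in the argument. Besides \eqref{c1}, we use only $l_n=o(n)$, condition \eqref{c3} with the factor $n$ in place of $n^2/r_n$, and condition \eqref{c4} with the upper limit $l_n$ in place of $r_n$.\\
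iii) The proof therefore also covers the variant in Remark 2.1 iii) of Hashorva, Peng and Weng (2014). There $l_n=o(n)$, the sum in \eqref{c4} stops at $l_n$, and \eqref{c3} is replaced by $\varepsilon_n:=\max_{i,j}\max_{l_n\le s\le n}|\rho_{ij}(s,n)|\ln n\to0$. Indeed, since $1/(1+|\rho|)\ge1-|\rho|$, each summand in \eqref{c3} is at most $\varepsilon_ne^{2\varepsilon_n}n^{-2}$.
\end{remark}

\section{Proofs}

Fix $\x\in\R^d$ and write
\[
v_i=u_n(x_i),\qquad P_n(m)=\pk{X_{n,k}^{(i)}\le v_i,\ 1\le k\le m,\ 1\le i\le d},\qquad P_n(0)=1.
\]
Throughout, $n$ is large and $C$ denotes constants that depend only on $d$ and $\x$. Let $\varphi_\tau$ be the standard bivariate normal density with correlation $\tau\in(-1,1)$. Since $y^2-2\tau yz+z^2\ge(1-|\tau|)(y^2+z^2)$,
\begin{equation}\label{density}
\varphi_\tau(y,z)\le\frac1{2\pi\sqrt{1-\tau^2}}\exp\left(-\frac{y^2+z^2}{2(1+|\tau|)}\right).
\end{equation}
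Hence
\[
\gamma(\rho;y,z):=\int_0^\rho\varphi_\tau(y,z)\,d\tau
\]
is finite and continuous in $\rho\in[-1,1]$. It has the sign of $\rho$.

The first lemma bounds the cost of making blocks independent, the second estimates the terms of that bound, and the third treats a single block.

\begin{lemma}\label{compare}
Let $(\xi_1,\ldots,\xi_N)$ be a Gaussian vector with standard normal components and covariance matrix $\Sigma=(\sigma_{\alpha\beta})$, and let $z\in\R^N$. For any partition of $\{1,\ldots,N\}$ into blocks $B$,
\begin{equation}\label{comparison}
\Bigl|\pk{\xi_\alpha\le z_\alpha,\ 1\le\alpha\le N}-\prod_B\pk{\xi_\alpha\le z_\alpha,\ \alpha\in B}\Bigr|
\le\sum\nolimits^{*}|\gamma(\sigma_{\alpha\beta};z_\alpha,z_\beta)|,
\end{equation}
where $\sum^*$ runs over the pairs $\alpha<\beta$ lying in different blocks. Moreover, for $N=2$,
\begin{equation}\label{pair}
\gamma(\sigma_{12};z_1,z_2)=\pk{\xi_1>z_1,\xi_2>z_2}-\pk{\xi_1>z_1}\pk{\xi_2>z_2}.
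\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ is positive definite. Otherwise replace it by $(1-\varepsilon)\Sigma+\varepsilon I$ and let $\varepsilon\downarrow0$; the probabilities converge because the marginal laws are continuous. Let $\Sigma_0$ be the block diagonal part of $\Sigma$. For $0\le h\le1$ let $f_h$ be the centered normal density with the positive definite covariance matrix $(1-h)\Sigma_0+h\Sigma$. Differentiating the Fourier inversion formula for $f_h$ gives $\partial_hf_h=\sum^*\sigma_{\alpha\beta}\,\partial_\alpha\partial_\beta f_h$. So the difference in \eqref{comparison} equals
\[
\sum\nolimits^{*}\sigma_{\alpha\beta}\int_0^1\int_{\{y\le z\}}\partial_\alpha\partial_\beta f_h(y)\,dy\,dh.
\]
The inner integral is the integral of $f_h$, at $y_\alpha=z_\alpha$ and $y_\beta=z_\beta$, over an orthant in the other $N-2$ variables. It therefore lies between $0$ and the marginal density $\varphi_{h\sigma_{\alpha\beta}}(z_\alpha,z_\beta)$, and \eqref{comparison} follows on substituting $\tau=h\sigma_{\alpha\beta}$.

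For $N=2$ and two blocks, the inner integral equals that density. Thus $\gamma(\sigma_{12};z_1,z_2)$ is the covariance of the indicators of $\{\xi_1\le z_1\}$ and $\{\xi_2\le z_2\}$. Passing to complements gives \eqref{pair}.
\end{proof}

\begin{lemma}\label{sum}
Put $c_n(s)=n\sum_{i,j=1}^d|\gamma(\rho_{ij}(s,n);v_i,v_j)|$. Then $c_n(s)\le C$ for all $s\ge1$, and under \eqref{c2}--\eqref{c4}
\[
\lim_{p\to\infty}\limsup_{n\to\infty}\sum_{s=p}^nc_n(s)=0.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_{ij}(s,n)$ and $\gamma=\gamma(\rho;v_i,v_j)$. By \eqref{pair} and \eqref{tail},
\begin{equation}\label{trivial}
-C/n\le n\gamma\le C,
\end{equation}
which gives the first claim. Let $L=2\ln n-\ln\ln n$, so that $L\ge\ln n$. By \eqref{un},
\[
v_i^2\ge a_n^2+2a_n(v_i-a_n)=L+2x_i-\ln(4\pi),
\]
and so \eqref{density} yields
\[
|\gamma|\le C\int_0^{|\rho|}e^{-L/(1+\tau)}\cdot\frac1{\sqrt{1-\tau^2}}\,d\tau.
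\]
Both factors increase with $\tau$. Bounding the first by its value at $|\rho|$ and using $\arcsin|\rho|\le\pi|\rho|/2$, we get
\begin{equation}\label{far}
n|\gamma|\le Cn|\rho|\,e^{-L/(1+|\rho|)}.
\end{equation}
For $0<\rho<1$ we can instead bound the second factor by its value at $\rho$. Since $e^{-L/(1+\tau)}\le\frac4L\frac{d}{d\tau}e^{-L/(1+\tau)}$ on $[0,1]$, this gives
\begin{equation}\label{near}
n|\gamma|\le\frac{Cn\,e^{-L/(1+\rho)}}{\sqrt{1-\rho^2}\,\ln n}
=Cn^{-\frac{1-\rho}{1+\rho}}\,\frac{(\ln n)^{-\rho/(1+\rho)}}{\sqrt{1-\rho^2}},
\end{equation}
a bound that holds trivially for $\rho=1$.

By \eqref{far} and \eqref{c3}, the lags $s\ge l_n$ contribute $o(1)$ to $\sum_{s=p}^nc_n(s)$, because $n\le n^2/r_n$. Among the lags $p\le s<l_n$, the terms with $\rho\le0$ have $\gamma\le0$, so by \eqref{trivial} they contribute at most $Cl_n/n=o(1)$. By \eqref{near} and $l_n\le r_n$, those with $\rho>0$ contribute at most $C$ times the double sum in \eqref{c4}. The second claim follows.
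\end{proof}

For $m\ge1$, let $\vartheta_{i,m}$ be the probability \eqref{theta} with only the constraints for which $k\le m$, and put $\lambda_m=\sum_{i=1}^d\vartheta_{i,m}e^{-x_i}$.

\begin{lemma}\label{local}
Under \eqref{c1}, the Gaussian families in Theorem \ref{main} exist, and for each fixed $m\ge1$
\[
\lim_{n\to\infty}n\bigl(P_n(m-1)-P_n(m)\bigr)=\lambda_m.
\]
\end{lemma}

\begin{proof}
By stationarity, $P_n(m-1)-P_n(m)$ is the probability that some component exceeds its level at time $1$ and none does at times $2,\ldots,m$. Splitting according to the first component that exceeds its level at time $1$, we have
\[
P_n(m-1)-P_n(m)=\sum_{i=1}^d\pk{X_{n,1}^{(i)}>v_i,\ X_{n,k}^{(t)}\le v_t\text{ for all }(k,t)\in J_i\text{ with }k\le m}.
\]
Fix $i$ and let $\xi=X_{n,1}^{(i)}$. By \eqref{tail}, it suffices to show that the conditional probability of the $i$th event, given $\xi>v_i$, tends to $\vartheta_{i,m}$.

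For $\alpha=(k,t)\in J_i$ with $k\le m$ put
\[
\rho_\alpha=\rho_{ti}(k-1,n),\qquad\delta_{n,\alpha}=(1-\rho_\alpha)\ln n,\qquad
V_{n,\alpha}=\frac{a_n}2\bigl(X_{n,k}^{(t)}-\rho_\alpha\xi\bigr),
\]
so that $\delta_{n,\alpha}\to\delta_\alpha:=\delta_{ti}(k-1)$. The centered Gaussian vector $V_n=(V_{n,\alpha})$ is independent of $\xi$. We have $\Var V_{n,\alpha}=\frac12(1-\rho_\alpha^2)\ln n\le\delta_{n,\alpha}$ and, for $\beta=(l,j)$,
\[
2\Cov(V_{n,\alpha},V_{n,\beta})=\delta_{n,\alpha}+\delta_{n,\beta}-\bigl(1-\rho_{tj}(|k-l|,n)\bigr)\ln n-\frac{\delta_{n,\alpha}\delta_{n,\beta}}{\ln n}.
\]
If $\delta_\alpha$ and $\delta_\beta$ are finite, this expression is bounded, by the variance bound, and it tends to $\delta_\alpha+\delta_\beta-\delta_{tj}(|k-l|)$. As $m$ is arbitrary, \eqref{covW} is thus a finite, positive semidefinite kernel, which proves the existence claim. Moreover, the variables $V_{n,\alpha}$ with $\delta_\alpha<\infty$ converge jointly in law to the variables $\sqrt{\delta_\alpha}\,W_{k,i}^{(t)}$.

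From now on we condition on $\xi>v_i$. The vector $V_n$ keeps its law and remains independent of $A_n:=a_n(\xi-v_i)$. Also $A_n$ converges in law to $A$, since by \eqref{tail}
\[
\pk{A_n>y\mid\xi>v_i}=\frac{1-\Phi(u_n(x_i+y))}{1-\Phi(u_n(x_i))}\to e^{-y},\qquad y\ge0.
\]
The constraint $X_{n,k}^{(t)}\le v_t$ says that $Y_{n,\alpha}\le0$, where
\[
Y_{n,\alpha}:=\frac{a_n}2\bigl(X_{n,k}^{(t)}-v_t\bigr)=\frac{\rho_\alpha(A_n+x_i)-x_t}2+V_{n,\alpha}-\frac{b_n}{a_n}\,\delta_{n,\alpha}.
\]
Note that $b_n/a_n\to1$. If $\delta_\alpha=\infty$, the variance bound gives $Y_{n,\alpha}/\delta_{n,\alpha}\to-1$ in probability, so the constraint holds with probability tending to one. For the other $\alpha$ we have $\rho_\alpha\to1$, and the $Y_{n,\alpha}$ converge jointly in law to
\[
\frac A2+\sqrt{\delta_\alpha}\,W_{k,i}^{(t)}-\delta_\alpha-\frac{x_t-x_i}2.
\]
None of these finitely many limits has an atom at $0$, because $A$ has a density and is independent of the $W$'s. Hence the conditional probability that all constraints hold tends to $\vartheta_{i,m}$.
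\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix positive integers $m$ and $p$, and write $n=qm+m'$ with $0\le m'<m$. Cut the times $1,\ldots,n$ into $q$ consecutive blocks of length $m$ and a last, possibly empty, block of length $m'$. Telescoping in Lemma \ref{local} gives $n(1-P_n(m))\to\lambda_1+\cdots+\lambda_m$. Since $q/n\to1/m$ and $P_n(m)\le P_n(m')\le1$, it follows that
\[
\lim_{n\to\infty}P_n(m)^qP_n(m')=e^{-\Lambda_m},\qquad\Lambda_m:=\frac{\lambda_1+\cdots+\lambda_m}m.
\]
There are at most $n/m$ boundaries between blocks, and each separates at most $s$ pairs of times $(k,k+s)$. So at most $n\min(1,s/m)$ pairs of times at lag $s$ lie in different blocks. Applying Lemma \ref{compare} to the $nd$ variables $X_{n,k}^{(i)}$, grouped by the block containing $k$, and using $c_n(s)\le C$, we obtain
\[
\bigl|P_n(n)-P_n(m)^qP_n(m')\bigr|\le\sum_{s=1}^n\min\Bigl(1,\frac sm\Bigr)c_n(s)\le\frac{Cp^2}m+\sum_{s=p}^nc_n(s).
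\]
With $\lambda=\sum_{i=1}^d\vartheta_i(\x)e^{-x_i}$ we therefore have
\[
\limsup_{n\to\infty}\bigl|P_n(n)-e^{-\lambda}\bigr|\le\bigl|e^{-\Lambda_m}-e^{-\lambda}\bigr|+\frac{Cp^2}m+\limsup_{n\to\infty}\sum_{s=p}^nc_n(s).
\]
As $m\to\infty$, the events defining $\vartheta_{i,m}$ decrease to the event in \eqref{theta}. Thus $\lambda_m\to\lambda$, hence $\Lambda_m\to\lambda$, and the first two terms on the right tend to zero. By Lemma \ref{sum}, the third tends to zero as $p\to\infty$. This proves \eqref{limit}.
\end{proof}

\section*{References}
\begin{itemize}
\itemindent -.35in

\item[] S. Bai and M.-C. D\"uker (2025). On extremes for Gaussian subordination. arXiv:2510.10578.

\item[] S.M. Berman (1964). Limit theorems for the maximum term in stationary sequences. {\it Ann. Math. Statist.} {\bf 35}, 502--516.

\item[] K. D\k{e}bicki, E. Hashorva and T. Rolski (2026). Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.

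\item[] J.P. French and R.A. Davis (2013). The asymptotic distribution of the maxima of a Gaussian random field on a lattice. {\it Extremes} {\bf 16}, 1--26.

\item[] E. Hashorva, L. Peng and Z. Weng (2014). Maxima of a triangular array of multivariate Gaussian sequence. arXiv:1402.5607.

\item[] E. Hashorva and Z. Weng (2013). Limit laws for extremes of dependent stationary Gaussian arrays. {\it Statist. Probab. Lett.} {\bf 83}, 320--330.

\item[] T. Hsing, J. H\"usler and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\it Ann. Appl. Probab.} {\bf 6}, 671--686.

\item[] J. H\"usler and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statist. Probab. Lett.} {\bf 7}, 283--286.

\item[] J.L. Lebowitz (1972). Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. {\it Comm. Math. Phys.} {\bf 28}, 313--321.

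\item[] C.M. Newman (1980). Normal fluctuations and the FKG inequalities. {\it Comm. Math. Phys.} {\bf 74}, 119--128.

\item[] G.L. O'Brien (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.} {\bf 15}, 281--291.

\item[] J. Pickands III (1969). Upcrossing probabilities for stationary Gaussian processes. {\it Trans. Amer. Math. Soc.} {\bf 145}, 51--73.

\item[] V.I. Piterbarg (1996). {\it Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, Providence, RI.

\item[] R.L. Plackett (1954). A reduction formula for normal multivariate integrals. {\it Biometrika} {\bf 41}, 351--360.

\item[] D. Slepian (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.} {\bf 41}, 463--501.

\item[] N. Soja-Kukie{\l}a (2018). On maxima of stationary fields. arXiv:1810.04496.

\end{itemize}
\end{document}
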